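# Testing Tail Weight in Every Direction in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aliakbarpour, Biswas, Ravichandran and Rubinfeld showed how to test, via the hazard rate, whether a distribution on the half-line is light-tailed. Data in $\mathbb R^d$ has a tail in every direction, and checking the directions one at a time takes time exponential in $d$. We give a tester that checks all of them in time $\exp(O(\sqrt d\log^2 d))$, using polynomially many samples and no smoothness assumptions. It rests on a new algorithm for maximizing polynomials over the sphere. In the same time, that algorithm approximates the $2\to p$ norm of any matrix with $d$ columns within a factor $1+\delta$, for every fixed even $p$ and $\delta>0$. We also prove that, under the Exponential Time Hypothesis, no tester runs in polynomial time.

## 1 Introduction

Many statistical procedures work well only when their input has light tails, so one would like to check this assumption on the data. In one dimension, Aliakbarpour, Biswas, Ravichandran and Rubinfeld [ABRR20] posed the check as a property testing problem. They call a distribution light-tailed if its hazard rate never decreases. They call it $(\alpha,\rho)$-heavy-tailed if the hazard rate falls at rate $\alpha$ on an interval of mass $\rho$.

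For multivariate data, the assumption that algorithms need usually concerns every linear combination of the coordinates. This is the case in robust estimation, regression and clustering [DHPT24]. We study how to test that assumption.

**Heavy-tailed directions.** Samples are not the obstacle. By the VC inequality, $O(d)$ samples determine all one-dimensional marginals up to a small constant error in Kolmogorov distance. The obstacle is the search for a bad direction, since a net of the sphere has $\exp(\Omega(d))$ points.

**Our Setting.** We receive independent samples of a vector $X\in\mathbb R^d$, and apply the definitions of [ABRR20] to the variables $|\langle X,u\rangle|$. As in that work, light-tailed laws are taken to have monotone densities. We assume nothing else about the joint law, and its covariance is unknown.

**Our Contributions.** The main result shows that exhaustive search is unnecessary.

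**Theorem 1.1 (informal statement).** *Vectors that are light-tailed in every direction can be distinguished from vectors that are $(\alpha,\rho)$-heavy-tailed in some direction in time $\exp(\tilde O(\sqrt d))$.*

The method also gives approximation schemes for well-studied optimization problems.

**Theorem 1.2 (informal statement).** *For even $p$, the norm $\|A\|_{2\to p}$ of any $n\times d$ matrix can be approximated within a factor $1+\delta$ in time $n\exp(\tilde O(\sqrt d/\delta^2))$. The maximum over the sphere of a form with nonnegative coefficients can be approximated similarly.*

For these problems we know of no earlier algorithm with running time $\exp(o(d))$, even for a constant approximation factor. We complement the tester with a conditional lower bound of $\exp((\log d)^{2-o(1)})$. The gap between the two bounds remains open.

**Our Approach.** Light-tailed laws are determined by their moments. We can therefore replace the hazard rate by a polynomial $P(v)$ in the direction $v$, which we maximize through a semidefinite relaxation of constant degree.

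We show that a solution of the relaxation can be rounded if it satisfies a Poincaré-type inequality with constant about $1/\sqrt d$. Its higher cumulants are then too small for $P$ to detect, so it may be replaced by a Gaussian.

The difficulty is that an upper bound on a variance is not a convex constraint. It becomes convex once we fix the value around which the variance is measured. We let an online learner predict that value at the unknown optimizer $v^*$. The learner's target is a tensor power of about $\sqrt d$ copies of $v^*$, so it makes only $\tilde O(\sqrt d)$ mistakes. We enumerate the places where they could occur.

**Summary of our contributions:**

- A subexponential-time test of tail weight in all directions (Theorem 4.1).
- A general algorithm for polynomial optimization, including $2\to p$ norms (Theorem 4.2 and Corollary 4.3).
- A superpolynomial lower bound for the testing problem (Theorem 5.1).

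**Related Work.** Moment bounds in all directions have efficient certificates for Poincaré distributions [KS17], subgaussian distributions [DHPT24] and jointly log-concave distributions [Sto26]. These certificates lose constant factors, and their hypotheses are not conditions on the hazard rates of marginals.

The closest algorithms are for Best Separable State. Barak, Kothari and Steurer [BKS17] solve its perfect-completeness case in time $\exp(\tilde O(\sqrt d))$, and Jeronimo, Wu and Xu [JWX26] remove perfect completeness. Their error is additive and proportional to the operator norm of the input. The fourth-moment matrix of isotropic data has operator norm at least $d$, even when all directional fourth moments are bounded. Our error is measured in a smaller norm, which for moment tensors equals the optimum.

Barak et al. [BBH+12] prove quasi-polynomial hardness of the $2\to4$ norm, building on [HM13]. They solve a gap version of the $2\to p$ problem in time $\exp(O(n^{2/p}))$ by enumeration. Hopkins and Tiegel [HT26] achieve a factor $d^{1/8}$ for $p=4$ in polynomial time. The trade-offs of [BGG+17] for general and nonnegative forms reach a constant factor only at time $\exp(\Omega(d))$.

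Two of our ingredients are borrowed. The learner is matrix multiplicative weights, used as in online learning of quantum states [ACH+18]. Iterating a Poincaré inequality along centered polynomials comes from [KS17, LL22]. Those works apply it to the data, whereas we apply it to the solution of the relaxation.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The Kolmogorov distance is $d_K$. Throughout, $d\ge2$. A law with density $f$ and CDF $F$ has hazard rate $h=f/(1-F)$.

**Defining "Light-Tailed" in $\mathbb R^d$.** Let $\mathcal L$ be the class of laws on $[0,\infty)$ with non-increasing density and non-decreasing hazard rate. It is closed under scaling. Following [ABRR20], a law is *$(\alpha,\rho)$-heavy-tailed* if $h'<-\alpha$ on an interval of mass at least $\rho$.

**Definition 2.1.** A vector $X$ is *light-tailed* if the law of $|\langle X,u\rangle|$ lies in $\mathcal L$ for every $u\ne0$. It is *$\epsilon$-far* if $d_K(|\langle X,u\rangle|,\mathcal L)\ge\epsilon$ for some $u\neq0$.

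**Claim 2.2.** *An $(\alpha,\rho)$-heavy-tailed law with density at most $\beta$ has Kolmogorov distance at least $\min\{\rho/4,\ \alpha\rho^3/(256\beta^2)\}$ from $\mathcal L$.*

*Proof.* Let $[a,b]$ be the initial part, of mass $\rho/2$, of the heavy interval. Then $b-a\ge\rho/(2\beta)$, and $1-F\ge\rho/2$ on $[a,b]$. The function $-\log(1-F)$ has second derivative below $-\alpha$. At the midpoint it therefore exceeds its chord by at least $\alpha\rho^2/(32\beta^2)$.

For a law in $\mathcal L$ the corresponding function is convex. If that law is at distance $\epsilon\le\rho/4$, the two functions differ by at most $4\epsilon/\rho$ on $[a,b]$. Hence $8\epsilon/\rho\ge\alpha\rho^2/(32\beta^2)$. ∎

**Problem Statement.** Given samples, distinguish light-tailed $X$ from $\epsilon$-far $X$ with probability $0.9$. By Claim 2.2, this covers $(\alpha,\rho)$-heavy-tailed directions of bounded density. We treat $\epsilon$ as fixed and do not track the dependence on it. In upper bounds we count operations on real numbers, charging $\mathrm{poly}(N)$ to diagonalize a symmetric $N\times N$ matrix.

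## 3 A Proxy for the Heaviest Direction

The two lemmas in this section are proved in Appendix A.

### 3.1 From Hazard Rates to a Polynomial

**Lemma 3.1.** *For every $\epsilon>0$ there are an integer $r$ and a polynomial $\Phi$ on $\mathbb R^r$ with the following property. Let $Y\ge0$ have finite moments and $\mathbb EY^2=1$, and put $M(Y)=(\mathbb EY^2,\mathbb EY^4,\dots,\mathbb EY^{2r})$.*

- *If the law of $Y$ is in $\mathcal L$, then $\Phi(M(Y))\le0$.*
- *If $d_K(Y,\mathcal L)\ge\epsilon/2$, then $\Phi(M(Y))\ge1$.*

For isotropic $X$, our proxy is the polynomial $v\mapsto\Phi(M(|\langle X,v\rangle|))$ on the unit sphere.

### 3.2 Measuring the Size of the Proxy

For a tensor $T$ of order $j$, define
$$\|T\|_\star^2=\sup\big\{\langle T,(A_1\otimes\cdots\otimes A_j)T\rangle:\ A_t\succeq0,\ |A_t|\le1\big\}.$$
For a polynomial $P(v)=\sum_j\langle T_j,v^{\otimes j}\rangle$ with symmetric $T_j$, let $\|P\|_\star=\sum_j\|T_j\|_\star$.

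**Lemma 3.2.**

1. *For unit $v$, we have $|\langle T,v^{\otimes j}\rangle|\le\|T\|_\star\le|T|\le d^{j/4}\|T\|_\star$.*
2. *We have $\|PQ\|_\star\le\|P\|_\star\|Q\|_\star$, and $\|R^{\otimes j}T\|_\star\le\|R\|^j\|T\|_\star$ for every matrix $R$.*
3. *If $P(v)=\mathbb E\langle X,v\rangle^p$ with $p$ even, then $\|P\|_\star=\max_{|v|=1}P(v)$.*
4. *The same identity holds for a form with nonnegative coefficients.*
5. *If $P(v)=\langle v\otimes v,M(v\otimes v)\rangle$, then $\|P\|_\star\le\|M\|$.*

### 3.3 The Proxy in Terms of Pseudo-Expectations

Fix an even degree $m$ and an accuracy $\delta\in(0,1/2]$. Constants denoted $C$ depend only on $m$. Let $C_1$ be the constant of Lemma 4.4 below, and set
$$C_0=8C_1,\qquad K=\big\lceil(2C_0+m)\sqrt d/\delta^2\big\rceil .$$
For $1\le k\le m/2$ and a polynomial $q$ of degree at most $2k$, define the polynomial
$$\mathcal E_k(q)=\frac{q^2}{K}+\sum_{l=1}^{k}\frac{|\nabla^lq|^2}{K^l}+\frac1d\sum_{l=k+1}^{2k}\frac{|\nabla^lq|^2}{K^l}.$$
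The factor $1/d$ on the upper half of the derivatives is what leads to the exponent $\sqrt d$.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2m$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}q^2\ge0$ whenever $\deg q\le m$.

**Definition 3.3.** A pseudo-expectation is *concentrated* if, for all $k\le m/2$ and all $q$ of degree at most $2k$,
$$\tilde{\mathbb E}q^2-(\tilde{\mathbb E}q)^2\le C_0\,\tilde{\mathbb E}\,\mathcal E_k(q).\tag{1}$$

For a given $\tilde{\mathbb E}$, condition (1) says that certain quadratic forms in $q$ are positive semidefinite. We can check it, or find a violating $q$, in polynomial time.

## 4 Main Result

**Theorem 4.1.** *For every $\epsilon>0$, Algorithm 1 distinguishes light-tailed vectors in $\mathbb R^d$ from $\epsilon$-far vectors with probability $0.9$. It uses $d^{O_\epsilon(1)}$ samples and time $\exp(O_\epsilon(\sqrt d\log^2d))$.*

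**Theorem 4.2.** *There is a randomized algorithm that takes a polynomial $P$ of degree at most $m$ and a bound $B\ge\|P\|_\star$. With probability $0.9$ it finds a unit vector $v$ with*
$$P(v)\ge\max_{|u|=1}P(u)-\delta B .$$
*Its running time is $\exp\big(O_m(\delta^{-2}\sqrt d\,\log^2(d/\delta))\big)$.*

**Corollary 4.3.** *Let $P$ be a form of degree $p$ with nonnegative coefficients, or let $P(v)=\|Av\|_p^p$ with $p$ even and $A\in\mathbb R^{n\times d}$. With probability $0.9$, we can find a unit vector attaining a $1-\delta$ fraction of the maximum of $P$ on the sphere. The running time is that of Theorem 4.2, plus $nd^{O(p)}$ in the second case.*

By Lemma 3.2(5), Theorem 4.2 also covers the real symmetric form of Best Separable State, with the same exponent $\sqrt d$ as [BKS17].

**Algorithm.** We attach a matrix to each polynomial $q$ of degree at most $2k$. Let $A_q$ be the symmetric coefficient tensor of the form
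$$Q(x_0,x)=(\sqrt2x_0)^{2k}q(x/x_0),$$
viewed as a symmetric matrix on $(\mathbb R^{d+1})^{\otimes k}$. Let $O_q$ be the matrix on $(\mathbb R^{d+1})^{\otimes K}$ obtained by applying $A_q$ to $k$ of the factors and averaging over all $\binom Kk$ choices.

For $\sigma\succeq0$ of trace one, a *median of $O_q$ under $\sigma$* is an eigenvalue $c$ such that both spectral projectors $\Pi=\mathbf 1[O_q>c]$ and $\Pi=\mathbf 1[O_q<c]$ satisfy $\operatorname{tr}(\sigma\Pi)\le1/2$.

> **Algorithm 1: All-Directions Tail Test**
>
> 1. Draw $n=O_\epsilon(d^{2r})$ samples $X_i$, and let $\hat S=\frac1n\sum_iX_iX_i^\top$. If $\hat S$ is singular, output FAR.
> 2. Put $x_i=\hat S^{-1/2}X_i$ and $\hat m_j(v)=\frac1n\sum_i\langle x_i,v\rangle^{2j}$.
> 3. Put $P=\Phi(\hat m_1,\dots,\hat m_r)$.
> 4. Run Algorithm 2 on $P$, with $\theta=1$ and a small constant $\delta=\delta(\epsilon)$. Output FAR if it accepts, and LIGHT otherwise.

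> **Algorithm 2: Search$(P,\theta,\delta)$**
>
> Each recursive call holds a matrix $H$ on $(\mathbb R^{d+1})^{\otimes K}$. The first call has $H=0$ and depth $0$.
>
> 1. Set $\sigma=e^H/\operatorname{tr}e^H$.
> 2. Run $L=(d/\delta)^{O(1)}$ rounds of the ellipsoid method on linear functionals with $\tilde{\mathbb E}1=1$. At the current center $\tilde{\mathbb E}$:
>    - (a) Check that $\tilde{\mathbb E}$ is a pseudo-expectation, that $\big|\tilde{\mathbb E}|v|^2-1\big|\le\delta$, and that $\tilde{\mathbb E}P\ge\theta-\delta$. If not, cut with a violated linear inequality.
>    - (b) Otherwise, if (1) fails for some $k$ and $q$, let $c$ be a median of $O_q$ under $\sigma$. Keep only the functionals $\tilde{\mathbb E}'$ with $\tilde{\mathbb E}'(q-c)^2\le C_0\tilde{\mathbb E}'\mathcal E_k(q)$. Record $\mathbf 1[O_q>c]$ and $\mathbf 1[O_q<c]$.
>    - (c) Otherwise, *accept*, return $\tilde{\mathbb E}$, and stop all calls.
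> 3. If the depth is below $8K\ln(d+1)$, recurse on $H+\Pi$ for every recorded $\Pi$.

The cut in step (b) does remove the center, because $\tilde{\mathbb E}(q-c)^2$ is at least the left side of (1).

**Proof Overview.** The analysis has four parts. Full proofs are in Appendix B.

**Part 1/4: $O_q$ measures $q(v)$ accurately.** For a unit vector $v$, let $\hat v=(1,v)/\sqrt2$ and $\psi_v=\hat v^{\otimes K}$.

**Lemma 4.4.** *There is $C_1=C_1(m)$ such that, for all $K\ge m$, all unit $v$, and all $q$ of degree at most $2k\le m$,*
$$|(O_q-q(v))\psi_v|^2\le C_1\,\mathcal E_k(q)(v).$$

**Part 2/4: The search accepts if a good direction exists.** We regard the median $c$ as a prediction of $q(v^*)$. If every prediction in a call is accurate, that call accepts. If one is inaccurate, some recursive call makes progress in learning $\psi_{v^*}$.

**Lemma 4.5.** *Suppose the coefficients of $P$ are at most $(d/\delta)^{O(1)}$ in absolute value. Then Algorithm 2 runs in time $\exp(O(K\log^2(d/\delta)))$. If $P(v^*)\ge\theta$ for some unit $v^*$, it accepts.*

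**Part 3/4: Concentrated pseudo-expectations can be rounded.**

**Lemma 4.6.** *Let $\tilde{\mathbb E}$ be concentrated, with $\big|\tilde{\mathbb E}|v|^2-1\big|\le\delta$. Let $z$ be a Gaussian vector with the same mean and covariance. Every $P$ of degree at most $m$ satisfies*
$$\big|\tilde{\mathbb E}P-\mathbb EP(z/|z|)\big|\le C\delta\,\|P\|_\star .$$

**Part 4/4: Choosing the parameters.** If $X$ is far, the empirical proxy reaches $1$, so the search accepts. If $X$ is light-tailed, the proxy is small on the whole sphere and has bounded $\star$-norm, so Lemma 4.6 rules out acceptance. The norm bound is needed only in the light-tailed case. This is why far vectors need no moment assumptions.

## 5 Hardness Result

We use the Exponential Time Hypothesis (ETH) in its randomized, sparsified form [IPZ01]. It says that 3-SAT with $n$ variables and $O(n)$ clauses has no bounded-error algorithm running in time $2^{o(n)}$. In this section a tester is a randomized Turing machine that reads the binary expansions of its samples.

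**High level idea:** For independent standard Gaussian vectors $g,g'$, the tail of $g^\top Ag'$ is governed by the singular values of $A$. If $A$ has rank one, the hazard rate of $|g^\top Ag'|$ strictly decreases. If all singular values are small, the variable is nearly Gaussian, and adding a suitable noise makes it exactly log-concave.

We encode a formula as a space of matrices. The space contains a matrix close to rank one if the formula is satisfiable, and only matrices with small singular values otherwise. The encoding is a birthday repetition in the spirit of [HM13, AIM14].

**Theorem 5.1.** *Assume ETH. For every $\rho<1$ there is $\alpha>0$ such that, for every $c>0$, no tester running in time $\exp((\log d)^{2-c})$ distinguishes the following cases with probability $0.9$:*

- *$X$ is light-tailed;*
- *for some unit $u$, the law of $|\langle X,u\rangle|$ is $(\alpha,\rho)$-heavy-tailed and has density at most $1$.*

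The proof is in Appendix C.

## Appendix A: Analysis of the Proxy

### A.1 Proof of Lemma 3.1

A law with non-decreasing hazard rate satisfies $\mathbb EY^p\le p!\,(\mathbb EY)^p$ for integers $p\ge1$ [BMP63]. Let $\mathcal L_1$ be the set of laws in $\mathcal L$ with $\mathbb EY^2=1$. These satisfy
$$\mathbb EY^p\le p!\qquad\text{and}\qquad\mathbb EY\ge1/\sqrt2.\tag{2}$$
Since $1-F(x)\le e^{-h(0+)x}$, their densities satisfy $f\le h(0+)\le1/\mathbb EY\le\sqrt2$.

We claim that, for some $r$, every normalized $Y$ with $d_K(Y,\mathcal L)\ge\epsilon/2$ has $M(Y)$ at distance at least $1/r$ from $\mathcal M=M(\mathcal L_1)$.

Suppose not, and choose counterexamples $Y_r$ and $Y_r'\in\mathcal L_1$ for every $r$. By (2), a subsequence of $Y_r'$ converges, weakly and in all moments, to some $Y_\infty$. This limit satisfies (2) and has a Lipschitz CDF. The even moments of $Y_r$ have the same limits. By Carleman's criterion, the symmetrization of $Y_\infty$ is determined by its moments, so $Y_r$ also converges weakly to $Y_\infty$. The limiting CDF is continuous, so $d_K(Y_r,Y_r')\to0$. This is a contradiction.

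Let $\mathcal M$ lie in the ball of radius $R$ about the origin. On the ball of radius $4R$, approximate $2\min\{1,r\operatorname{dist}(x,\mathcal M)\}$ within $0.1$ by a polynomial $\phi$. Then
$$\Phi(x)=\phi(x)^2+\frac{|x|^2}{8R^2}-\frac12$$
has both required properties. ∎

### A.2 Proof of Lemma 3.2

(1) For the first inequality take $A_t=vv^\top$. For the second use $\|A_t\|\le|A_t|$. For the third take $A_t=I/\sqrt d$.

(2) The map $\|\cdot\|_\star$ is a supremum of seminorms and is invariant under permuting the tensor factors. Symmetrization therefore does not increase it. The definition gives $\|T\otimes T'\|_\star=\|T\|_\star\|T'\|_\star$, which proves the first inequality. The second follows from $|R^\top AR|\le\|R\|^2|A|$.

(3) Let $\Lambda$ be the maximum, let $T=\mathbb EX^{\otimes p}$, and let $X'$ be an independent copy of $X$. By Hölder's inequality,
$$\Big\langle T,\bigotimes_tA_t\,T\Big\rangle=\mathbb E\prod_t\langle X,A_tX'\rangle\le\prod_t\|\langle X,A_tX'\rangle\|_{L^p}.$$
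Let $A$ have rows $a_i$. Conditioning on $X'$ and then applying Minkowski's inequality gives
$$\|\langle X,AX'\rangle\|_{L^p}^2\le\Lambda^{2/p}\Big\|\sum_i\langle a_i,X'\rangle^2\Big\|_{L^{p/2}}\le\Lambda^{4/p}|A|^2 .$$
So $\|T\|_\star\le\Lambda$, and (1) gives equality.

(4) Let $T$ be the symmetric coefficient tensor and $\Lambda$ the maximum. By Banach's theorem on symmetric multilinear forms, $|T(u_1,\dots,u_p)|\le\Lambda\prod_t|u_t|$. We apply this twice, using $T_I\ge0$:
$$\sum_IT_I\,T(A_1e_{I_1},\dots,A_pe_{I_p})\le\Lambda\sum_IT_I\prod_t|A_te_{I_t}|\le\Lambda^2\prod_t|A_t| .$$

(5) View $M$ as a tensor of order four. The quantity in the definition is $\operatorname{tr}\big(M^\top(A_1\otimes A_2)M(A_3\otimes A_4)\big)\le\|M\|^2$. Symmetrizing does not increase the norm. ∎

## Appendix B: Proof of Main Theorem

### Part 1/4: Proof of Lemma 4.4

Split each factor $\mathbb R^{d+1}$ into the line through $\hat v$ and its orthogonal complement. Let $a_l$ be the tensor obtained by contracting $A_q$ with $\hat v$ in $2k-l$ positions and projecting the other $l$ positions onto $\hat v^\perp$. In particular, $a_0=Q(\hat v)=q(v)$.

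Fix a set $J$ of $l$ factors. Consider the component of $O_q\psi_v$ that is orthogonal to $\hat v$ on exactly these factors. Only $k$-sets containing $J$ contribute to it. It vanishes for $l>k$, and otherwise has norm $\binom kl\binom Kl^{-1}|a_l|$. These components are mutually orthogonal, so, as in Hoeffding's variance formula for U-statistics,
$$|(O_q-q(v))\psi_v|^2=\sum_{l=1}^k\binom kl^2\binom Kl^{-1}|a_l|^2\le C\sum_{l=1}^k\frac{|\nabla^lQ(\hat v)|^2}{K^{l}}.$$

To bound these derivatives, write
$$Q\big(\hat v+(s,u)/\sqrt2\big)=\sum_{i=0}^{2k}\frac{(1+s)^{2k-i}}{i!}\big\langle\nabla^iq(v),(u-sv)^{\otimes i}\big\rangle .$$
The map $(s,u)\mapsto u-sv$ has operator norm $\sqrt2$. Comparing the terms of degree $l$ gives $|\nabla^lQ(\hat v)|\le C\sum_{i\le l}|\nabla^iq(v)|$, and the lemma follows. ∎

### Part 2/4: Proof of Lemma 4.5

In this proof, $\mathrm{poly}$ means $(d/\delta)^{O(1)}$. We identify a functional with its values on monomials, and start the ellipsoid method from a sufficiently large ball of radius $\mathrm{poly}$.

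The recursion has depth $O(K\log d)$ and at most $2L$ children per call. Each call takes time $d^{O(K)}\,\mathrm{poly}$. This gives the running time.

Now suppose that $P(v^*)\ge\theta$. Call a prediction $c$ in step (b) *accurate* if
$$(q(v^*)-c)^2\le4C_1\mathcal E_k(q)(v^*).$$

**A call with only accurate predictions accepts.** Scale $q$ to have a unit coefficient vector. By Taylor's formula, the derivatives of $q$ at $v^*$ determine its coefficients through a linear map of norm at most $\mathrm{poly}$. Hence $\mathcal E_k(q)(v^*)\ge1/\mathrm{poly}$. Also $|c|\le\|O_q\|\le\mathrm{poly}$.

The polynomial $C_0\mathcal E_k(q)-(q-c)^2$ therefore has coefficients of size at most $\mathrm{poly}$. If $c$ is accurate, its value at $v^*$ is at least $1/\mathrm{poly}$. So every accurate cut holds for all functionals within distance $1/\mathrm{poly}$ of evaluation at $v^*$. The same is true of the last two conditions in step (a).

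Mix evaluation at $v^*$ with the standard Gaussian expectation, giving the latter a sufficiently small weight $1/\mathrm{poly}$. The Gaussian moment matrix is a positive definite integer matrix, of polynomial size and with bounded entries. Its determinant is at least $1$, so its least eigenvalue is at least $\exp(-\mathrm{poly})$. Thus a ball of radius $\exp(-\mathrm{poly})$ around the mixture consists of pseudo-expectations and survives every cut.

In dimension $D$, each ellipsoid step multiplies the volume by at most $e^{-1/(2D+2)}$. For a suitable $L=\mathrm{poly}$, the call must accept within $L$ rounds.

**Few mistakes are possible.** Call a node of the recursion *good* if $H=\Pi_1+\dots+\Pi_t$ with $\langle\psi_{v^*},\Pi_i\psi_{v^*}\rangle\ge3/4$ for every $i$. The root is good.

Suppose a good node does not accept. Then it made an inaccurate prediction $c$. By Lemma 4.4 and Chebyshev's inequality, the spectral measure of $O_q$ at $\psi_{v^*}$ puts mass at least $3/4$ at distance less than $|q(v^*)-c|$ from $q(v^*)$. All of this mass lies on one side of $c$. So one of the recorded projectors gives a good child.

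Every recorded $\Pi$ satisfies $\operatorname{tr}(\sigma\Pi)\le1/2$. By the Golden–Thompson inequality,
$$\operatorname{tr}e^{H+\Pi}\le\operatorname{tr}(e^He^\Pi)\le\tfrac{1+e}2\operatorname{tr}e^H<e^{5/8}\operatorname{tr}e^H .$$
At a good node of depth $t\ge1$, it follows that
$$e^{3t/4}\le\operatorname{tr}e^H<(d+1)^Ke^{5t/8}.$$
Thus $t<8K\ln(d+1)$, and the children of every good node are explored. If no node accepted, there would be good nodes of every depth, which is impossible. ∎

### Part 3/4: Proof of Lemma 4.6

Let $\mu=\tilde{\mathbb E}v$ and $\Sigma=\tilde{\mathbb E}(v-\mu)(v-\mu)^\top$, and put $\Sigma'=\Sigma+I/d$. Then $|\mu|^2\le2$ and $\operatorname{tr}\Sigma'\le3$. All our norms are rotation invariant, so we may assume that $\Sigma'$ is diagonal, with entries $\lambda_i\ge1/d$.

Define symmetric cumulant tensors $\kappa_j$ and Appell polynomials $\mathcal A_j(v)$, for $j\le m$, by the following formal series in $\xi$:
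$$\log\tilde{\mathbb E}e^{\langle\xi,v\rangle}=\sum_j\frac{\langle\kappa_j,\xi^{\otimes j}\rangle}{j!},\qquad\frac{e^{\langle\xi,v\rangle}}{\tilde{\mathbb E}e^{\langle\xi,v\rangle}}=\sum_j\frac{\langle\mathcal A_j(v),\xi^{\otimes j}\rangle}{j!}.$$
Apply $\tilde{\mathbb E}$ to the second series, differentiate the second series in $v$, and differentiate the first in $\xi$. For $j\ge1$ and symmetric $S$, these operations give
$$\tilde{\mathbb E}\mathcal A_j=0,\qquad\partial_i\langle S,\mathcal A_j\rangle=j\langle S(e_i),\mathcal A_{j-1}\rangle,\qquad\kappa_{j+1}=\tilde{\mathbb E}\big[(v-\mu)\otimes\mathcal A_j\big].\tag{3}$$
Here $S(e_i)$ is the slice of $S$ with one index fixed to $i$.

**1. Bounding the Appell polynomials.** For symmetric $S$ of order $j$, let $N(S)=\sum_{I\in[d]^j}\lambda_{I_1}S_I^2$. We claim that
$$\tilde{\mathbb E}\langle S,\mathcal A_j\rangle^2\le CK^{1-j}N(S)\qquad(1\le j\le m).\tag{4}$$

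For $j=1$ this follows from $\Sigma\preceq\Sigma'$. For $j\ge2$, apply (1) to the centered polynomial $q=\langle S,\mathcal A_j\rangle$, with $k=\lceil j/2\rceil\le j-1$. The right side of (1) has three kinds of terms.

- The term $C_0\tilde{\mathbb E}q^2/K$ is absorbed into the left side, since $K\ge2C_0$.
- For $1\le l<j$, use (3) and apply the induction hypothesis to the slices of $S$. This gives $\tilde{\mathbb E}|\nabla^lq|^2\le CK^{1-j+l}N(S)$. The term has weight at most $K^{-l}$.
- For $l=j$ we have $l>k$, so the term is at most $CK^{-j}|S|^2/d\le CK^{-j}N(S)$.

This proves (4).

**2. Bounding the cumulants.** Let $2\le j\le m$. For $I\in[d]^{j-1}$ write $\lambda_{\max}(I)=\max_t\lambda_{I_t}$. Fix $i$, and define
$$S_I=\frac{\kappa_j(i,I)}{\lambda_{\max}(I)},\qquad R_i=\sum_I\frac{\kappa_j(i,I)^2}{\lambda_{\max}(I)} .$$
The tensor $S$ is symmetric and satisfies $N(S)\le R_i$. By (3), Cauchy–Schwarz for $\tilde{\mathbb E}$, and (4),
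$$R_i=\tilde{\mathbb E}\big[(v_i-\mu_i)\langle S,\mathcal A_{j-1}\rangle\big]\le\big(\lambda_i\cdot CK^{2-j}R_i\big)^{1/2}.$$
Hence $R_i\le C\lambda_iK^{2-j}$, and so $\sum_iR_i\le CK^{2-j}$.

For $J\in[d]^j$, put $w(J)=\sum_{s<t}\sqrt{\lambda_{J_s}\lambda_{J_t}}$. If $J=(i,I)$ and $\lambda_i$ is the largest eigenvalue indexed by $J$, then $\lambda_{\max}(I)\le w(J)$. By symmetry, such $J$ account for at least a $1/j$ fraction of the next sum. Therefore
$$\sum_{J\in[d]^j}\frac{\kappa_j(J)^2}{w(J)}\le CK^{2-j}.\tag{5}$$

**3. Comparing with the Gaussian.** Let $T$ have order $j\le m$. The moment–cumulant formula gives
$$\langle T,\tilde{\mathbb E}v^{\otimes j}\rangle=\sum_\pi\Big\langle T,\bigotimes_{b\in\pi}\kappa_{|b|}\Big\rangle,$$
where $\pi$ ranges over partitions of $[j]$. The partitions whose blocks have size at most two sum to $\mathbb E\langle T,z^{\otimes j}\rangle$.

Fix any other partition $\pi$. Let $T'$ be $T$ contracted with $\mu$ at the singleton blocks, and let $b$ range over the remaining blocks. By Cauchy–Schwarz and (5), the square of the term for $\pi$ is at most
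$$C\prod_bK^{2-|b|}\cdot\sum_J(T'_J)^2\prod_bw(J_b).$$

Expanding the weights $w$ writes the last sum as a bounded number of terms of the form $\langle T,(A_1\otimes\cdots\otimes A_j)T\rangle$. In each term:

- a singleton position carries $\mu\mu^\top$, of Euclidean norm at most $2$;
- two positions of each block $b$ carry $(\Sigma')^{1/2}$, of Euclidean norm at most $\sqrt3$;
- the other $|b|-2$ positions of $b$ carry $I$, of Euclidean norm $\sqrt d$.

The square of the term for $\pi$ is thus at most
$$C\|T\|_\star^2\prod_b\big(\sqrt d/K\big)^{|b|-2}\le C\delta^2\|T\|_\star^2,$$
because some block has size at least three. Summing over partitions and degrees gives $|\tilde{\mathbb E}P-\mathbb EP(z)|\le C\delta\|P\|_\star$.

**4. Returning to the sphere.** Applying (1) to centered linear polynomials gives $\|\Sigma\|\le C/K$. Hence
$$\operatorname{Var}|z|^2=4\mu^\top\Sigma\mu+2|\Sigma|^2\le C/K,$$
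and $\mathbb E(|z|^2-1)^2\le C\delta^2$.

We have $\big||z|^j-1\big|\le j\big||z|^2-1\big|(1+|z|)^{j-1}$, and the moments of $|z|$ up to order $2m$ are bounded. By Cauchy–Schwarz, $\mathbb E\big||z|^j-1\big|\le C\delta$. Lemma 3.2(1) now gives $\mathbb E|P(z)-P(z/|z|)|\le C\delta\|P\|_\star$. ∎

### Part 4/4: Proofs of the Theorems

**Proof of Theorem 4.2.** Scale so that $B=1$. By Lemma 3.2(1), the coefficients of $P$ are polynomially bounded, and its maximum $\Lambda$ on the sphere lies in $[-1,1]$.

Run Algorithm 2 for $\theta=-1,-1+\delta,\dots$ up to $1$, and take the largest accepted value. By Lemma 4.5 it is at least $\Lambda-\delta$. Draw $z$ from the Gaussian matching the returned pseudo-expectation. By Lemma 4.6, the nonnegative variable $\Lambda-P(z/|z|)$ has mean at most $C\delta$. Apply Markov's inequality and rescale $\delta$. ∎

**Proof of Corollary 4.3.** By Lemma 3.2(3) and (4), the maximum of $P$ equals $\|T\|_\star$, where $T$ is the coefficient tensor. By Lemma 3.2(1), one of the $O(p\log d)$ values $B=2^{-i}|T|$ lies in $[\|T\|_\star,2\|T\|_\star]$. Run the preceding algorithm for each of these values with accuracy $\delta/2$, and keep the best vector found. Every $P/B$ has polynomially bounded coefficients, so the time bound holds for every run. ∎

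**Proof of Theorem 4.1.** Constants may now depend on $\epsilon$. The degree of $P$ is constant. Since $\sum_i|x_i|^2=nd$, its coefficients are polynomially bounded, and Lemma 4.5 gives the running time.

*Far case.* Let $u$ be a direction as in Definition 2.1. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.9$ the empirical law of $|\langle X_i,u\rangle|$ is at distance at least $\epsilon/2$ from $\mathcal L$. If $\hat S$ is singular, the output is correct.

Otherwise let $v^*$ be the unit vector along $\hat S^{1/2}u$. The empirical law of $|\langle x_i,v^*\rangle|$ is a rescaling of the previous one, with second moment $1$. Lemma 3.1 gives $P(v^*)\ge1$, so the search accepts.

*Light-tailed case.* The matrix $S=\mathbb EXX^\top$ is finite and invertible. The vector $X^\circ=S^{-1/2}X$ is light-tailed and has second-moment matrix $I$. Let $T_j$ be its moment tensor of order $2j$, and let $\hat T_j$ be the empirical version.

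By (2) and Minkowski's inequality, $\mathbb E|\hat T_j-T_j|^2\le(4j)!\,d^{2j}/n$. Fix a small constant $\tau$. With $n=O(d^{2r}/\tau^2)$, we have $|\hat T_j-T_j|\le\tau$ for all $j\le r$ with probability $0.9$.

On this event $\hat S$ is invertible, and $x_i=RX_i^\circ$ for a matrix $R$ with $R\hat T_1R^\top=I$. The singular values of $R$ are therefore $1+O(\tau)$. This has two consequences.

First, for every unit $v$, the vector $(\hat m_j(v))_{j\le r}$ is within $O(\tau)$ of $M(|\langle X^\circ,u\rangle|)$, where $u=R^\top v/|R^\top v|$. By Lemma 3.1 and uniform continuity of $\Phi$ on bounded sets, $P\le1/4$ on the sphere when $\tau$ is small.

Second, Lemma 3.2 and (2) give
$$\|\hat m_j\|_\star\le\|R\|^{2j}\big((2j)!+\tau\big).$$
By Lemma 3.2(2), $\|P\|_\star$ is at most a constant $B$.

If the search accepted, Lemma 4.6 would give $1-\delta\le1/4+C\delta B$. This is false for a sufficiently small constant $\delta$, so the output is LIGHT. ∎

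## Appendix C: Hardness Result

### C.1 Matrices Supported on Cliques

For a graph on $N$ vertices, let $W$ be the space of symmetric tensors of order $2\ell$ that are supported on tuples of distinct, pairwise adjacent vertices. We view these tensors as $N^\ell\times N^\ell$ matrices.

**Lemma C.1.** *If every clique has at most $\omega$ vertices, then $\|A\|^2\le e^{-\ell^2/(4\omega)}|A|^2$ for all $A\in W$.*

*Proof.* We may assume $2\ell\le\omega$, since otherwise $W=0$. Let $A\in W$ and the vectors $y,y'$ have unit norm. Taking absolute values, we may assume that they are nonnegative and that $Z=y^\top Ay'>0$.

Draw a pair of tuples $(U,V)$ from the law $p(a,b)=A_{ab}\,y_a\,y'_b/Z$. The squared entries of $A$ form an exchangeable law $Q$. We have
$$-2\log Z=D(p\|Q)+D(p\|y^2\otimes y'^2)\ge D(p\|Q)+I(U;V).$$
Given $(U_{<i},V_{<j})$, let $\tau_{ij}$ be the total variation distance between the conditional laws of $U_i$ and $V_j$ under $p$. We bound $\tau_{ij}$ from both sides.

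Under $Q$ the two conditional laws coincide. By Pinsker's inequality, the conditional divergence of $p$ from $Q$ on the pair $(U_i,V_j)$ is at least $\tau_{ij}^2/2$. Apply the chain rule along each of the fewer than $2\ell$ diagonals on which $j-i$ is constant. This gives
$$\sum_{i,j}\mathbb E\tau_{ij}^2\le4\ell\,D(p\|Q).$$

By the Motzkin–Straus theorem [MS65], two independent draws from any law on the vertices are equal or non-adjacent with probability at least $1/\omega$. Apply this to the common part of the two conditional laws. Their product then puts mass at least $(1-\tau_{ij})^2/\omega$ outside the edge set. The joint law is supported on edges, so its mutual information is at least that large. By the chain rule,
$$\sum_{i,j}\mathbb E(1-\tau_{ij})^2\le\omega\,I(U;V).$$

Adding the two bounds, and using $\tau^2+(1-\tau)^2\ge1/2$, gives $\ell^2/2\le2\omega(-2\log Z)$. ∎

### C.2 From Nearly Gaussian to Log-Concave

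Let $\eta$ have density $\varphi(x)=(1+|x|)e^{-|x|}/4$.

**Lemma C.2.** *Let $U_n$ be symmetric and independent of $\eta$, with $\mathbb Ee^{2|U_n|}\le B$. If $U_n$ converges weakly to $N(0,\sigma^2)$ with $\sigma>0$, then $U_n+\eta$ has a log-concave density for all large $n$.*

*Proof.* Let $f_n$ be the density, and put $k(t)=(1+|t|)e^{t-|t|}$. Then
$$G(x):=4e^xf_n(x)=\mathbb E\big[e^{U_n}k(x-U_n)\big].$$
Direct differentiation shows that $k'\ge\mathbf 1_{t\ge0}$ and $k''\le\mathbf 1_{t<0}$. For all sufficiently large $x$, depending only on $B$, it follows that
$$G\le(1+x)B,\qquad G''\le Be^{-x},\qquad G'\ge\Pr[0\le U_n\le x]\ge1/4 .$$
So $GG''<(G')^2$ for $x\ge x_0(B)$. By symmetry, $(\log f_n)''<0$ for $|x|\ge x_0$.

The function $\varphi$ and its first two derivatives are bounded and uniformly continuous. Hence $f_n$ converges in $C^2[-x_0,x_0]$ to the positive density $f$ of $U+\eta$, where $U\sim N(0,\sigma^2)$. We have
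$$(\log f)''(x)=-\sigma^{-2}+\sigma^{-4}\operatorname{Var}(U\mid U+\eta=x).$$
The conditional law has density $e^{-\Psi}$ with $\Psi''(u)=\sigma^{-2}+(1+|x-u|)^{-2}$. The Brascamp–Lieb inequality bounds its variance by $\mathbb E[1/\Psi'']<\sigma^2$. Thus $(\log f)''<0$, and the same holds for $f_n$ on $[-x_0,x_0]$ when $n$ is large. ∎

### C.3 Proof of Theorem 5.1

**Construction of the graph.** By [Din07], a 3-SAT instance of size $n$ reduces in polynomial time to one with at most $s=n\,\mathrm{polylog}\,n$ variables and clauses. Satisfiability is preserved. In the unsatisfiable case, every assignment violates a constant fraction $\gamma$ of the clauses.

Following [FGL+96, Zuc96], sample $s^2$ lists, each of $\lceil2\gamma^{-1}\ln s\rceil$ independent random clauses. A vertex is a list together with an assignment to its variables that satisfies it. Two vertices are adjacent if they come from different lists and agree on shared variables. After padding with isolated vertices, the number of vertices satisfies $s^2\le N\le\mathrm{poly}(s)$.

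A satisfying assignment gives a clique of size $s^2$. In the unsatisfiable case, a fixed assignment satisfies at most one list in expectation. It therefore satisfies $s$ or more lists with probability at most $1/s!$. By a union bound, every clique has at most $s$ vertices, except with probability $2^s/s!=o(1)$.

**Construction of the distribution.** Take $\ell=\lceil\sqrt s\ln s\rceil$ and $d=N^{2\ell}$. Let $g,g'$ and $g''$ be standard Gaussian vectors, and let $E\sim\mathrm{Gamma}(2,1)$, all independent. For a constant $\lambda$ chosen below, set
$$X=\lambda\,\mathrm{Proj}_W(gg'^\top)+\sqrt{1+2E}\;g''\ \in\mathbb R^d .$$

Fix a unit vector $u$ and let $A=\mathrm{Proj}_Wu$. Then $\langle X,u\rangle$ is a centered Gaussian with random variance $\lambda^2|Ag'|^2+1+2E$. In particular, its absolute value has density at most $1$. Comparing characteristic functions shows that $\langle X,u\rangle$ has the law of $U+\eta$, where $U=\lambda g^\top Ag'+N(0,1)$.

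**Unsatisfiable case.** By Lemma C.1, the singular values $a_i$ of $A$ satisfy $\sum_ia_i^2\le1$ and $\max_ia_i\to0$, uniformly in $u$. For fixed $t$ and large $n$,
$$\mathbb Ee^{tU}=e^{t^2/2}\prod_i(1-t^2\lambda^2a_i^2)^{-1/2}.$$
Every sequence of such instances and directions therefore has a subsequence satisfying the hypotheses of Lemma C.2. It follows that, for large $n$, all marginals are symmetric and log-concave. Their absolute values have non-increasing log-concave densities, and so lie in $\mathcal L$. Thus $X$ is light-tailed.

**Satisfiable case.** Let $x$ be the normalized indicator of a clique of size $s^2$, and let $y=x^{\otimes\ell}$. Then $|\mathrm{Proj}_W(yy^\top)|^2\ge1-2\ell^2/s^2\to1$. Take $u$ to be the normalized projection. As $n\to\infty$ and then $\lambda\to\infty$, the random variance of $\langle X,u\rangle/\lambda$ converges in law to $\chi_1^2$.

Fix a compact interval in $(0,\infty)$. On it, the Gaussian density, its derivative and its tail function are jointly continuous in the point and in the variance, over the whole range $[0,\infty]$ of variances. So the CDF and the derivative of the hazard rate converge uniformly on that interval.

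The limiting law is that of the absolute value of a product of two independent standard Gaussians. Its density is
$$\frac2\pi\int_0^\infty e^{-x\cosh t}\,dt .$$
This is a nondegenerate mixture of exponentials. The derivative of its hazard rate is minus the conditional variance of the rate given survival, and so is strictly negative.

Choose a compact interval of limiting mass greater than $\rho$, and then fix $\lambda$ large. For some $\alpha>0$ and all large $n$, the law of $|\langle X,u\rangle|$ is $(\alpha,\rho)$-heavy-tailed.

**Running time.** The projection onto $W$ is computable in time $\mathrm{poly}(d)$. The coordinates of $X$ have bounded densities, so the bits read by a tester running in time $t$ can be generated in time $\mathrm{poly}(d,t)$, with error probability $0.01$.

Since $\log d=\sqrt n\,\mathrm{polylog}\,n$, a tester with $t=\exp((\log d)^{2-c})$ would decide 3-SAT in time $2^{o(n)}$. This contradicts ETH. ∎
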